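# To Overfit with Gaussian Kernel Least Squares Is to Guess

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers that make no mistakes on noisy training data often do well on test data. Belkin, Ma and Mandal distinguished two kinds: *interpolated* classifiers, which reproduce the labels, and *overfitted* classifiers, which need only reproduce their signs. An overfitted classifier may still be regularized. We ask whether this leftover regularization helps.

For Gaussian kernel least squares in any fixed dimension $d\ge2$, we show that it does not help at all when the labels are noisy. With high probability, every classifier on the ridge path with zero training error has test error $1/2+o(1)$. This holds at every positive noise level, for every bounded input density on a cube, and without a margin condition.

Without noise the two kinds can differ completely. We give linearly separable problems on which an overfitted classifier has zero test error while the interpolated one is arbitrarily close to chance.

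The main tool is a distribution-free property of least squares. When there are nearly as many unpenalized features as observations, the sign of the test residual is nearly uncorrelated with any fixed function of the test point and its label.

## 1 Introduction

What does a perfect score on the training set say about performance on new data? Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a distribution $P$ on $\Omega\times\{-1,1\}$, and let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS). Kernel least squares classifies by the sign of

$$f_\lambda=\arg\min_{f\in\mathcal H}\ \sum_i (f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$

As $\lambda$ decreases to zero, $f_\lambda$ tends to the minimum norm interpolant $f_0$. The training classification error vanishes before this limit is reached, so a whole range of regularized classifiers have a perfect training score.

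Belkin, Ma and Mandal [BMM18] call such classifiers overfitted. They point out that these could profit from regularization that the classification error does not reveal, and they find little difference from $f_0$ in experiments.

Later theory for kernel least squares in fixed dimension has concentrated on the square loss. Interpolation is inconsistent for the Laplacian kernel [RZ19] and for other translation invariant kernels [BBP23]. So is approximate interpolation for Sobolev-type kernels [HHLS23]. For the Gaussian kernel the square loss of $f_0$ is predicted to diverge, both at fixed bandwidth [MSA+22] and at slowly shrinking bandwidth [MVS24]. These predictions assume that the eigenfunctions can be replaced by Gaussian variables.

None of this determines the classification error, even for $f_0$. A function with enormous square loss may have the right sign almost everywhere. Indeed, there are models in which interpolation fails at regression and succeeds at classification [MNS+21]. To our knowledge, the limiting error was not known for either kind of Gaussian classifier.

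Our contributions are the following.

- **A sign law for least squares.** Section 3 shows that near the interpolation threshold, test residuals are positive and negative equally often. The only assumption is general position.
- **With noise, zero training error means chance-level test error.** Section 4 proves this for all values of $\lambda$ simultaneously, so $\lambda$ may be chosen from the data in any way. The bandwidth may be fixed, or may shrink at any rate slower than $n^{-1/(2d)}$.
- **Without noise, overfitting and interpolation can differ completely.** Section 5 gives separable problems with test errors $0$ and nearly $1/2$. It also finds the growth of $\|f_0\|_{\mathcal H}$ for noiseless labels, a case left open in [BMM18].

Several points deserve comment.

**Why the answer is exactly one half.** The sign law says that the fit lies below the test label half of the time. Under label noise both labels occur at every location. The fit therefore lies below $+1$ half of the time, and also below $-1$ half of the time. It is almost never between them, and its sign is uncorrelated with the label.

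**The double descent peak.** Test error tends to peak when the number of features approaches the sample size [BHMM19]. Holzmüller [Hol21] proved under general position assumptions that the variance must be large there. Section 3 gives a classification counterpart and identifies the height of the peak.

**Relation to experiments.** Our results are asymptotic in a polynomial degree $k$ of order $n^{1/d}$. In dimension $50$, used for the synthetic data of [BMM18], $k\le4$ for all $n\le3\cdot10^5$. There is thus no conflict with those experiments. We show that the good performance seen there cannot persist as the sample grows, for noisy labels and a bounded density on a bounded set.

**What is not proved.** We regularize by the penalty in (1), whereas [BMM18] obtained overfitted classifiers by stopping an iterative solver. Our proof does not cover early stopping, other loss functions or the Laplacian kernel.

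In short, a Gaussian least squares classifier in fixed dimension can learn from noisy labels only by misclassifying a fixed fraction of them.

## 2 Setup

Throughout, $d\ge2$ and $\Omega=[-1,1]^d$. The marginal $\mu$ of $x$ has a bounded density, which may vanish on much of $\Omega$. The kernel is $\exp(-\|x-z\|^2/2\sigma^2)$, and $K$ is its matrix on the data. The bandwidth $\sigma=\sigma_n$ is a bounded deterministic sequence with $\sigma_n n^{1/(2d)}\to\infty$.

We write $\|f\|_\infty$ for the supremum over $\Omega$, and $|f|_n^2=\sum_i f(x_i)^2$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change between lines.

**Errors and noise.** The test error is $R(f)=P(yf(x)\le0)$, and the training error $\hat R(f)$ is its empirical version. A classifier is *overfitted* if $\hat R(f)=0$. The labels are *noisy* if
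$$p\le P(y=1\mid x)\le1-p$$
for some $p>0$. Replacing any positive fraction of the labels by coin flips has this effect.

**The kernel and polynomials.** Let $\Pi_\ell$ be the space of polynomials of degree at most $\ell$. Let $k$ be the least integer with $\dim\Pi_k\ge n$, so that $k\sim(d!\,n)^{1/d}$. Put
$$\Gamma=\sigma\sqrt k,\qquad \gamma(x)=e^{-\|x\|^2/2\sigma^2}.$$
Then $\Gamma\to\infty$ and $k\log\Gamma=o(n)$.

We write $A\lesssim B$ if $A\le e^{Ck}B$. Thus $n\lesssim1$, and $1\lesssim\gamma\le1$ on $\Omega$. Any quantity that is $\lesssim\Gamma^{-ak}$ for a fixed $a>0$ tends to zero.

The functions $\gamma x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ [SHS06]. The squares of those with $|\alpha|>\ell$ sum to a Poisson tail probability, which on $\Omega$ is at most $(d/\sigma^2)^{\ell+1}/(\ell+1)!$. Expansion in Chebyshev polynomials shows that the monomial coefficients of $q\in\Pi_\ell$ have absolute sum at most $C^\ell\|q\|_\infty$. Hence, for integers $\ell\ge\sigma^{-2}$,

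$$\|\gamma q\|_{\mathcal H}\le(C\sigma^2\ell)^{\ell/2}\|q\|_\infty\quad(q\in\Pi_\ell),\qquad \|h\|_\infty\le\Big(\frac{C}{\sigma^2\ell}\Big)^{\ell/2}\|h\|_{\mathcal H}\quad(h\perp\gamma\Pi_\ell). \tag{2}$$

For fixed $a>0$, let $F_a=\gamma\Pi_{ak}$ and let $T_a$ be the orthogonal projection onto $F_a$. Then $\dim F_a=(a^d+o(1))n$, and

$$\|g\|_{\mathcal H}\lesssim\Gamma^{ak}\|g\|_\infty\quad(g\in F_a),\qquad \|h\|_\infty\lesssim\Gamma^{-ak}\|h\|_{\mathcal H}\quad(h\perp F_a). \tag{3}$$

Truncating the Taylor series of $1/\gamma$ gives a function $u_a\in F_a$ with $\|u_a-1\|_\infty\lesssim\Gamma^{-ak}$.

**Polynomials on random points.** The Remez inequality [BG73] states that $\|q\|_\infty\le(4d|\Omega|/|E|)^\ell\sup_E|q|$ for $q\in\Pi_\ell$ and measurable $E\subset\Omega$. For $q\neq0$ and $\ell\ge1$ it gives

$$\mu\{|q|\le t^\ell\|q\|_\infty\}\le Ct. \tag{4}$$

The following lemma is proved in Appendix A.

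**Lemma 1.** *Fix $0<a<1<b$. With high probability:*

1. *every $q\in\Pi_{ak}$ satisfies $\|q\|_\infty\lesssim\max_i|q(x_i)|$;*
2. *every vector in $[-1,1]^n$ equals $(q(x_i))_i$ for some $q\in\Pi_{bk}$ with $\|q\|_\infty\lesssim1$.*

By part 1 and (3), w.h.p. every $h\in\mathcal H$ satisfies

$$\|h\|_\infty+\|T_ah\|_\infty\lesssim|h|_n+\Gamma^{-ak}\|h-T_ah\|_{\mathcal H}. \tag{5}$$

The eigenvalues $\kappa_1\ge\dots\ge\kappa_n$ of $K$ are the squared singular values of the evaluation map $\mathcal H\to\mathbb R^n$. The min-max principle, Lemma 1 and (3) therefore give, w.h.p.,

$$\kappa_{N+1}\lesssim\Gamma^{-2ak}\lesssim\kappa_N\quad(N=\dim F_a),\qquad \kappa_n\gtrsim\Gamma^{-2bk}. \tag{6}$$

Related bounds on eigenvalue decay and conditioning appear in [Bel18, KO26].

## 3 Test Residuals Have Balanced Signs Near the Interpolation Threshold

In this section only, $P$ is any distribution with real labels and $\mathcal H$ is any separable RKHS of measurable functions. Let $F\subset\mathcal H$ have dimension $N<n$. We assume general position:

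$$P(g(x)=0)=0\ \text{ for all } g\in F\setminus\{0\},\qquad P(f(x)=y)=0\ \text{ for all } f\in\mathcal H. \tag{7}$$

For $\lambda>0$, consider least squares with no penalty on $F$:

$$\tilde f_\lambda=\arg\min_{f\in\mathcal H}\ \sum_i(f(x_i)-y_i)^2+\lambda\operatorname{dist}_{\mathcal H}(f,F)^2. \tag{8}$$

Almost surely no nonzero element of $F$ vanishes at $N$ sample points, so the minimizer exists and is unique.

We use a theorem of Wagner and Welzl [WW01]. If $m$ points are drawn independently from an absolutely continuous distribution on $\mathbb R^{m-1}$, their convex hull contains the origin with probability at most $2^{1-m}$. For the *interior* of the hull, the bound extends to every distribution by adding Gaussian noise and letting its variance tend to zero.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $\epsilon,c>0$ and $n_0$, depending only on $\delta$, with the following property. Suppose that $n\ge n_0$, $(1-\epsilon)n\le N<n$, and (7) holds. Fix $\lambda>0$ and a measurable function $s(x,y)$ with $|s|\le1$. With probability at least $1-e^{-cn}$,*
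$$\big|\mathbb E_P\big[s(x,y)\operatorname{sign}(y-\tilde f_\lambda(x))\big]\big|\le\delta .$$

*Proof.* Attach to each observation a random sign with conditional mean $s(x,y)$, and denote that sign by $s$ as well. Put $t=\delta/8$. Given the training set, let $a$ be the probability that $s\,(y-\tilde f_\lambda(x))>0$ on a new observation. By (7), the expectation in the theorem is $2a-1$. Since $s$ can be replaced by $-s$, it suffices to show that $a\ge\frac12+4t$ has exponentially small probability.

*Step 1: signs on the training set.* Let $v_i\in\mathbb R^N$ be $s_i$ times the vector of values at $x_i$ of a basis of $F$. Almost surely any $N$ of the $v_i$ are linearly independent. Any $N+1$ of them thus satisfy a linear relation that is unique up to scale and has no zero coefficient.

Fix $N+1$ indices, and among them $m=\lfloor tN/2\rfloor$ indices. Condition on the other $N+1-m$ vectors and pass to the quotient by their span. This leaves $m$ independent, identically distributed points in $\mathbb R^{m-1}$. If their coefficients in the relation share a sign, the origin is interior to their convex hull. This has probability at most $2^{1-m}$.

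If at least $(\frac12+t)(N+1)$ coefficients share a sign, then a random $m$-subset has constant sign with probability at least $(\frac12+\frac t2)^m$. Such an imbalance therefore has probability at most $2(1+t)^{-m}$. There are at most $(e/\epsilon)^{\epsilon n}$ sets of $N+1$ indices. For small enough $\epsilon\le t$, with probability $1-e^{-cn}$ none of them is imbalanced.

Let $r_i=y_i-\tilde f_\lambda(x_i)$. Since $F$ is unpenalized, $\sum_i s_ir_iv_i=0$. Almost surely $r\ne0$. Otherw, stationarity in (8) would force $\tilde f_\lambda\in F$, but by (7) the element of $F$ that fits the first $N$ observations misses the next one.

By Carathéodory's theorem, some relation among $N+1$ of the $v_i$ has coefficients with the same signs as the corresponding $s_ir_i$. Consequently at least $N+1$ residuals are nonzero, and with probability $1-e^{-cn}$,

$$\#\{i:s_ir_i>0\}\le b:=\lfloor(\tfrac12+2t)n\rfloor. \tag{9}$$

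*Step 2: signs on new data.* We use the random sampling method of Clarkson and Shor [CS89]. Now put $m=\lfloor tn\rfloor$ and draw $n+m$ observations. Write $\rho_i(f)=s_i(y_i-f(x_i))$. For a set $S$ of $m$ indices, let $f_S$ solve (8) on the other $n$ observations, and let
$$B_S=\{i\notin S:\rho_i(f_S)>0\}.$$
Call $S$ *good* if $|B_S|\le b$ and $\rho_i(f_S)>0$ for all $i\in S$.

For any set $U$ of indices, define the convex differentiable functional
$$J_U(f)=\sum_{i\notin U}\rho_i(f)^2+\sum_{i\in U}\min(\rho_i(f),0)^2+\lambda\operatorname{dist}_{\mathcal H}(f,F)^2 .$$
Suppose that $S$ is good, $S\subset U$ and $U\cap B_S=\emptyset$. At $f_S$, the gradient of $J_U$ equals that of the objective defining $f_S$. Hence $f_S$ minimizes $J_U$.

It is the only minimizer. If $f_S+h$ were another, every convex summand of $J_U$ would be affine on the segment between them. For the penalty this forces $h\in F$. For each $i\notin S$ with nonzero residual, the summand equals $\rho_i^2$ near $f_S$, which forces $h(x_i)=0$. There are at least $N+1$ such indices, so $h=0$.

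Thus $U$ determines $f_S$, and with it $S=\{i\in U:\rho_i(f_S)>0\}$. Let $U$ contain each index independently with probability $\theta=m/(m+b)$. The events $\{S\subset U,\ U\cap B_S=\emptyset\}$ for good $S$ are disjoint, and each has probability at least $\theta^m(1-\theta)^b$. Since $m$ is a mode of the binomial distribution with parameters $m+b$ and $\theta$,
$$\#\{\text{good sets}\}\le\theta^{-m}(1-\theta)^{-b}\le(m+b+1)\binom{m+b}{m}.$$

By exchangeability, the last $m$ indices form a good set with probability at most
$$(m+b+1)\binom{m+b}{m}\Big/\binom{m+n}{m}\le2n\,(\tfrac12+3t)^m .$$
Given the first $n$ observations, this event has probability $a^m$ whenever (9) holds. The probability that both (9) and $a\ge\frac12+4t$ hold is therefore at most
$$2n\left(\frac{1/2+3t}{1/2+4t}\right)^m,$$
which is exponentially small in $n$. ∎

**Corollary 1.** *In Theorem 1, suppose that the labels are $\pm1$ and noisy. With probability at least $1-2e^{-cn}$, every $f$ with $|f-\tilde f_\lambda|<1$ almost everywhere satisfies $|R(f)-\frac12|\le\delta/(2p)$.*

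*Proof.* We have
$$P(y\tilde f_\lambda(x)<-1)\le R(f)\le P(y\tilde f_\lambda(x)<1).$$
Taking $s=y$ bounds the right side by $(1+\delta)/2$.

For the left side, let $\omega(x,y)=P(-y\mid x)/P(y\mid x)$. Then $\omega\le1/p$, $\mathbb E_P\,\omega=1$, and
$$P(y\tilde f_\lambda(x)<-1)=\mathbb E_P\big[\omega\,\mathbf 1\{y\tilde f_\lambda(x)>1\}\big]=\tfrac12-\tfrac12\,\mathbb E_P\big[\omega\, y\operatorname{sign}(y-\tilde f_\lambda(x))\big].$$
Now take $s=p\,\omega y$. ∎

**Remark.** The case $\mathcal H=F$ is ordinary least squares. Suppose that no nontrivial combination of the features is constant on a set of positive probability. This holds, for example, for random Fourier features of inputs with a density. Then the test error on noisy labels tends to $1/2$ whenever $N<n$ and $N/n\to1$.

## 4 Overfitted and Interpolated Gaussian Classifiers Perform at Chance

We return to the setting of Section 2 and prove the main result.

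**Theorem 2.** *Suppose that the labels are noisy. For every $\delta>0$ there is $c>0$ such that, with high probability, all $\lambda\ge0$ satisfy*
$$\hat R(f_\lambda)<c\quad\Longrightarrow\quad|R(f_\lambda)-\tfrac12|\le\delta .$$
*In particular, the test error of the interpolant, and of any data-dependent choice of an overfitted $f_\lambda$, tends to $1/2$ in probability.*

*Proof.* Functions in $\mathcal H$ are real analytic on $\mathbb R^d$ and vanish at infinity, so (7) holds. Choose $\epsilon$ so small that Theorem 1 applies to $F=F_{1-10\epsilon}$ with accuracy $p\delta$. Put
$$\lambda_\epsilon=\Gamma^{-2(1-\epsilon)k}.$$
By Proposition 1 below, every $f_\lambda$ with $\lambda\le\lambda_\epsilon$ is at uniform distance less than $1$ from one of $e^{o(n)}$ estimators of the form (8). Corollary 1 and a union bound give the required test error for all of them. By Proposition 2, every $f_\lambda$ with $\lambda\ge\lambda_\epsilon$ has training error at least $c$. ∎

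**Remark.** The interpolant needs only Proposition 1, which makes no assumption on the labels. Write $\eta(x)=P(y=1\mid x)$. Restricting $\omega$ in Corollary 1 to $\{p\le\eta\le1-p\}$ and letting $p\to0$ shows that, for any label distribution, w.h.p.
$$\tfrac12\,\mu\{0<\eta<1\}-o(1)\le R(f_0)\le\tfrac12+o(1).$$

### 4.1 A small ridge leaves almost $n$ directions unpenalized

**Proposition 1.** *Fix $0<\epsilon<1/10$ and take $F=F_{1-10\epsilon}$ in (8). There is a deterministic set $\Lambda$ of $e^{o(n)}$ positive numbers such that, w.h.p., every $\lambda\in[0,\lambda_\epsilon]$ has some $\lambda'\in\Lambda$ with $\|f_\lambda-\tilde f_{\lambda'}\|_\infty<1$.*

*Proof.* We work on the events (5) and (6). Let $0<\lambda\le\lambda_\epsilon$, $f=f_\lambda$ and $T=T_{1-10\epsilon}$. Then $|f|_n\le\sqrt n$ and
$$\|f\|_{\mathcal H}\le\|f_0\|_{\mathcal H}\le\sqrt{n/\kappa_n}\lesssim\Gamma^{(1+\epsilon)k}.$$
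By (5), $\|T_{1-\epsilon}f\|_\infty\lesssim\Gamma^{2\epsilon k}$. The function $Tf$ is obtained from $T_{1-\epsilon}f$ by deleting monomials, so it obeys the same bound. Then (3) gives
$$\|Tf\|_{\mathcal H}\lesssim\Gamma^{(1-8\epsilon)k}.$$

Let $h=\tilde f_\lambda-f$. Subtracting the stationarity conditions for (1) and (8), both in the direction $h$, gives
$$D^2:=|h|_n^2+\lambda\|h-Th\|_{\mathcal H}^2=\lambda\langle Tf,Th\rangle_{\mathcal H}.$$
By (3) and (5),
$$\|Th\|_{\mathcal H}\lesssim\Gamma^{(1-10\epsilon)k}|h|_n+\|h-Th\|_{\mathcal H}\le2\lambda^{-1/2}D .$$
Therefore $\lambda^{-1/2}D\lesssim\|Tf\|_{\mathcal H}$. It follows that $\|h\|_{\mathcal H}\lesssim\Gamma^{(1-8\epsilon)k}$ and $|h|_n\le D\lesssim\Gamma^{-7\epsilon k}$. Applying (5) with $a=1-\epsilon$ gives $\|h\|_\infty\lesssim\Gamma^{-7\epsilon k}$, uniformly in $\lambda$.

Finally, the coefficient vector of $f_\lambda$ is $(K+\lambda I)^{-1}y$, so $|\partial_\lambda f_\lambda(x)|\le n/\kappa_n^2\le\Gamma^{5k}$. Let $\Lambda$ consist of the multiples of $\Gamma^{-6k}$ in $(0,\lambda_\epsilon]$. There are at most $\Gamma^{6k}=e^{o(n)}$ of them. ∎

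### 4.2 A larger ridge misclassifies a fixed fraction of the training set

**Proposition 2.** *Suppose that the labels are noisy, and fix $0<\epsilon<1/10$. There is $c>0$ such that, w.h.p., $\hat R(f_\lambda)\ge c$ for all $\lambda\ge\lambda_\epsilon$.*

*Proof.* The fitted values are $My$, where $M=M(\lambda)=K(K+\lambda I)^{-1}$. We will use the identity

$$v^\top Mv=\sup_{g\in\mathcal H\setminus\{0\}}\frac{\big(\sum_i v_ig(x_i)\big)^2}{|g|_n^2+\lambda\|g\|_{\mathcal H}^2}. \tag{10}$$

Let $a>0$ be a small constant depending on $p$ and $d$, and put $\lambda_+=\Gamma^{-2ak}$. The first step treats $\lambda\ge\lambda_+$, and the other two treat $\lambda\in[\lambda_\epsilon,\lambda_+]$.

*Step 1: large $\lambda$.* Write $f=f_\lambda$ and
$$Y=y^\top My=|f|_n^2+\lambda\|f\|_{\mathcal H}^2\le n\|f\|_\infty .$$
Given the inputs, the Kolmogorov–Rogozin inequality shows that $|\sum_i y_i\gamma(x_i)|<\min_\Omega\gamma$ has probability $O(n^{-1/2})$. Outside this event, (10) with $g=\gamma$ gives $Y\gtrsim1/(n+\lambda)$. For all $\lambda\ge\lambda_+$ we obtain
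$$\|f\|_{\mathcal H}\le Y/\sqrt{\lambda Y}\lesssim\Gamma^{ak}\|f\|_\infty .$$

Put $g=T_{2a}f$ and $\xi=\|f-g\|_\infty$. By (3), $\xi\lesssim\Gamma^{-ak}\|g\|_\infty$, and then (4) gives $\mu\{|g|\le\xi\}=o(1)$. Since the labels are noisy,
$$P(yg(x)<-\xi)\ge p-o(1).$$

The sets $\{yg(x)<-\xi\}$, with $g\in F_{2a}$ and $\xi\in\mathbb R$, have VC dimension at most $\dim F_{2a}+1$. Their frequencies and probabilities therefore differ by at most $C(2a)^{d/2}+o(1)$, uniformly and w.h.p. For small $a$, at least $pn/2$ training points satisfy $y_ig(x_i)<-\xi$. All of them are misclassified by $f$.

*Step 2: many points have moderate leverage.* Lemma 2 in Appendix B shows that $M_{11}(\lambda_\epsilon)\le p/16$ with probability bounded away from zero.

For a bound in the other direction, take an odd integer $m$ of order $k$ with $dm\le ak/4$. The polynomial $\sin(m\arcsin(t/2))/(mt/2)$ equals $1$ at $t=0$. On $[-2,2]$ it is bounded by $\min(1,2/(m|t|))$.

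Multiply its values at the $d$ coordinates of $x-x_1$, and multiply the result by $u_{a/4}$. This gives $g\in F_{a/2}$ with $g(x_1)=1+o(1)$, $\|g\|_\infty\le2$ and $\int g^2d\mu=O(1/n)$. By (3), $\lambda_+\|g\|_{\mathcal H}^2=o(1)$. Hence (10) gives $\mathbb E[1/M_{11}(\lambda_+)]=O(1)$.

For a small constant $\tau>0$, the inequalities $M_{11}(\lambda_\epsilon)\le p/16$ and $M_{11}(\lambda_+)\ge2\tau$ thus hold together with probability bounded away from zero. Take a Lipschitz function $\varphi(u,v)\in[0,1]$ that equals $1$ on $\{u\le p/16,\ v\ge2\tau\}$ and vanishes outside $\{u\le p/8,\ v\ge\tau\}$.

Replacing one input changes $M$ by a matrix of rank at most $2$ and norm at most $1$. Its diagonal therefore changes by at most $2$ in $\ell^1$, and McDiarmid's inequality applies to $\sum_i\varphi(M_{ii}(\lambda_\epsilon),M_{ii}(\lambda_+))$. Since $M_{ii}$ decreases in $\lambda$, w.h.p. at least $cn$ indices satisfy

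$$\tau\le M_{ii}(\lambda)\le p/8\qquad\text{for all }\lambda\in[\lambda_\epsilon,\lambda_+]. \tag{11}$$

Next, apply (6) at the points of an arbitrarily fine finite grid of exponents. It shows that all but $o(n)$ eigenvalues of $M$ are within $o(1)$ of $0$ or $1$, uniformly over this range of $\lambda$. Thus $M-M^2$, whose diagonal is nonnegative, has trace $o(n)$. For each $\lambda$, all but $o(n)$ of the indices in (11) therefore also satisfy

$$\sum_{j\ne i}M_{ij}^2=(M^2)_{ii}-M_{ii}^2\ge M_{ii}/2. \tag{12}$$

*Step 3: these points are often misclassified.* Condition on the inputs and fix $\lambda$. For an index satisfying (11) and (12), let $Z=\sum_{j\ne i}M_{ij}y_j$. Each label has variance at least $2p$, so
$$\mathbb EZ^2\ge pM_{ii}\ge8M_{ii}^2,\qquad \mathbb EZ^4\le Cp^{-2}(\mathbb EZ^2)^2 .$$
By the Paley–Zygmund inequality, $|Z|\ge2M_{ii}$ with probability at least $cp^2$. Given $Z$, the label $y_i$ has the opposite sign with probability at least $p$. When both happen,
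$$y_if_\lambda(x_i)=M_{ii}+y_iZ\le-\tau .$$
It follows that
$$\Phi_\lambda=\sum_i\max(-y_if_\lambda(x_i),0)=\tfrac12\big(\|My\|_1-y^\top My\big)$$
has expectation at least $cn$.

Talagrand's inequality [Tal95] bounds by $Ce^{-ct^2/L^2}$ the probability that a convex $L$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by $t$. Both $\|My\|_1$ and $y^\top My$ are such functions, with $L=2\sqrt n$. Hence $\Phi_\lambda\ge cn$, for a smaller $c$, outside an event of exponentially small probability.

Moreover $|\Phi_\lambda-\Phi_{\lambda'}|\le n|\log(\lambda/\lambda')|$. A union bound over $O(k\log\Gamma)$ values makes the estimate uniform on $[\lambda_\epsilon,\lambda_+]$. Since $|f_\lambda|_n^2\le n$, the Cauchy–Schwarz inequality shows that at least $\Phi_\lambda^2/n$ training points are misclassified. ∎

## 5 Labels Without Noise: Where Overfitting and Interpolation Differ

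**The norm of the interpolant.** The lower bound $\exp(cn^{1/d})$ of [BMM18] on the norm requires label noise. For the interpolant, the leading term of the exponent turns out not to depend on the labels at all.

**Proposition 3.** *If both labels have positive probability, then $\log\|f_0\|_{\mathcal H}/(k\log\Gamma)\to1$ in probability. For a fixed bandwidth,*
$$\log\|f_0\|_{\mathcal H}\sim\frac{(d!)^{1/d}}{2d}\,n^{1/d}\log n .$$

*Proof.* The upper bound follows from (6) and $\|f_0\|_{\mathcal H}^2\le n/\kappa_n$.

Suppose that $\|f_0\|_{\mathcal H}\le\Gamma^{(1-3\epsilon)k}$, and put $\xi=\Gamma^{-\epsilon k}$. By (3), the polytope
$$\{g\in F_{1-\epsilon}:|g(x_i)-y_i|\le\xi\text{ for all }i\}$$
contains $T_{1-\epsilon}f_0$. By the vertex argument in Appendix A, w.h.p. each vertex $g$ satisfies $P(|g(x)-y|\le\xi)\ge\beta$ for a constant $\beta>0$.

One of the functions $g\pm u_1\in F_1$ is then at most $2\xi$ in absolute value on a set of $\mu$-measure $\beta/2$. By (4), its supremum norm is $\lesssim\xi$. Thus $g$ is uniformly close to a constant. This is impossible once both labels occur in the sample. ∎

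**The test error.** Theorem 2 might suggest that the two kinds of classifier always behave alike. Without noise they need not.

**Theorem 3.** *Fix $d\ge2$, a bandwidth $\sigma$ and $0<\delta<1/6$. There is a distribution with bounded density, whose classes are linearly separable with a positive margin, and a constant $\lambda_0>0$ such that, with high probability,*
$$\hat R(f_{n\lambda_0})=R(f_{n\lambda_0})=0,\qquad R(f_0)\ge\tfrac12-3\delta .$$

*Proof.* Let $x^{(1)}$ denote the first coordinate, and set $y=\operatorname{sign}x^{(1)}$. Let $B_\pm=\{x\in\Omega:\pm x^{(1)}\ge1/2\}$, and let $\mu_r$ be uniform on $rB_+\cup rB_-$. Take
$$\mu=(1-\delta)\mu_1+\delta\mu_r,$$
with $r<1/2$ to be chosen.

*The interpolant.* In this part $C$ does not depend on $r$. Let $g=T_2f_0$. By (3) and Proposition 3, w.h.p. $\|f_0-g\|_\infty\le\Gamma^{-k/2}$.

Suppose that $\mu_1\{|f_0|\le2\}\ge\delta$. Then (4), applied to $\mu_1$, gives $\|g/\gamma\|_\infty\le C^k$. The coefficient bound of Section 2 gives $|g|\le C^k$ on the complex unit polydisc. Put $a=(\delta/8)^{1/d}$, and let $q\in\Pi_{ak}$ be the Taylor polynomial of $g$ at the origin. By Cauchy's estimates, for large $n$,
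$$|q-f_0|\le C^kr^{ak}\quad\text{on }r\Omega .$$

With high probability each small box contains at least $\delta n/3$ independent uniform sample points, while $\dim\Pi_{ak}\sim\delta n/8$. Rescale by $1/r$, and apply part 1 of Lemma 1 to each of these two samples. It shows that both $|q-1|$ and $|q+1|$ are at most $C^kr^{ak}$ on all of $r\Omega$. For small enough $r$ this is a contradiction.

Fix such an $r$. Then w.h.p. $\mu\{|f_0|\le2\}\le2\delta$. Proposition 1 and Theorem 1, with $s=y$, give $P(yf_0(x)<2)\ge\frac12-\delta$ w.h.p. Hence $R(f_0)\ge\frac12-3\delta$.

*The overfitted classifier.* Constants may now depend on $r$. Truncate the binomial series for $\operatorname{sign}t=t(1-(1-t^2))^{-1/2}$ and the Taylor series of $1/\gamma$. For every large $\ell$ this gives $g\in\gamma\Pi_\ell$ with $\|g\|_\infty\le1$ and $|g-y|\le e^{-c\ell}$ on the four boxes. By (2), $\|g\|_{\mathcal H}\le(C\ell)^{\ell/2}$.

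Set $\lambda_0=\ell^{-2\ell}$ and $h=f_{n\lambda_0}-g$. Comparing the objective (1) at $f_{n\lambda_0}$ and at $g$ gives
$$|h|_n\le3\sqrt n\,e^{-c\ell},\qquad \|h\|_{\mathcal H}\le2\ell^\ell .$$
By (2), the projection $h'$ of $h$ onto $\gamma\Pi_{3\ell}$ satisfies $\|h-h'\|_\infty\le e^{-c\ell}$. This space does not depend on $n$, so the law of large numbers gives $\|h'\|_{L^2(\mu)}\le5e^{-c\ell}$ w.h.p.

Expanding $h'/\gamma$ in Legendre polynomials on each box gives $|h'|\le C\ell^de^{-c\ell}$ there. For a large fixed $\ell$, we conclude that $|f_{n\lambda_0}-y|<1$ on the support of $\mu$. ∎

**Remark.** The growth of $f_0$ in this example is a form of the Runge phenomenon, analyzed for Gaussian interpolation on an interval in [PD05, Pla11]. Growth alone does not cause classification errors. Theorem 1 supplies the missing information about the sign.

## Appendix A: Polynomials on Random Points

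**The vertex argument.** This is a sample compression bound in the sense of [LW86]. Let $G$ be $\Pi_{ak}$ or $F_a$, with $a<1$. For large $n$ its dimension $N$ is at most $(1-\theta)n$ for a constant $\theta>0$. Fix a deterministic $\xi>0$, and let the target $z$ be either $0$ or the label $y$. The set
$$\{g\in G:|g(x_i)-z_i|\le\xi\text{ for all }i\}$$
is almost surely a bounded polytope, possibly empty.

Each vertex is determined by $N$ observations and $N$ signs, which can be chosen in at most $3^n$ ways. Put $\beta=4^{-1/\theta}$. A candidate with $P(|g(x)-z|\le\xi)<\beta$ satisfies the remaining constraints with conditional probability at most $\beta^{\theta n}=4^{-n}$. Thus w.h.p. every vertex has $P(|g(x)-z|\le\xi)\ge\beta$.

**Proof of Lemma 1, part 1.** Take $G=\Pi_{ak}$, $z=0$ and $\xi=1$. By (4), every vertex has supremum norm $\lesssim1$. By convexity, so does every element of the polytope. ∎

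**Proof of Lemma 1, part 2.** For $w\in\mathbb R^n$, define
$$[w]_\ell=\sup\Big\{\sum_iw_iq(x_i):q\in\Pi_\ell,\ \|q\|_\infty\le1\Big\}.$$
By duality it suffices to prove that $\|w\|_1\lesssim[w]_{bk}$ for all $w$. As in [RV08], we treat sparse vectors first. Let $k_s$ be the least degree with $\dim\Pi_{k_s}\ge s$, and put $L_s=s^{1/d}\log(en/s)$.

*Step 1: determinants.* List the tensor Chebyshev polynomials $\psi_1,\psi_2,\dots$ in order of degree. For a set $S$ of $s$ indices, let $A_S=(\psi_j(x_i))_{i\in S,\,j\le s}$.

Gaussian elimination writes $\det A_S$ as a product of $s$ factors. The $j$th is the value, at the $j$th point, of a polynomial $\psi_j+\sum_{l<j}c_l\psi_l$ determined by the earlier points. Orthogonality for the product arcsine measure shows that this polynomial has supremum norm at least $2^{-d/2}$. Integrating (4) one point at a time gives
$$\mathbb E\,|\det A_S|^{-1/(2k_s+2)}\le C^s .$$

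By Markov's inequality, $|\det A_S|\ge e^{-CsL_s}$ except with probability $(s/en)^{2s}$. There are at most $(en/s)^s$ sets of size $s$, and $\sum_{s=1}^n(s/en)^s\to0$. So w.h.p. the bound holds for every $S$.

All singular values of $A_S$ are at most $s$. Consequently, for every $\theta\in(0,1)$,

$$\text{fewer than }\theta s\text{ singular values of }A_S\text{ lie below }e^{-CL_s/\theta}. \tag{13}$$

*Step 2: sparse vectors.* Let $w$ be supported on $S$, and put $B=A_S^\top\operatorname{diag}(w_S)A_S$. Its entries are bounded by $[w]_{2k_s}$.

Apply (13) with $\theta=1/4$, and let $j<s/4$ be the number of small singular values. Since $\operatorname{diag}(w_S)=A_S^{-\top}BA_S^{-1}$, the singular value inequality for products bounds the $(2j+1)$th largest $|w_i|$ by $e^{CL_s}[w]_{2k_s}$. If $w'$ keeps only the $\lfloor s/2\rfloor$ entries of largest modulus, then
$$\|w-w'\|_1\le e^{CL_s}[w]_{2k_s},\qquad [w']_{2k_s}\le e^{CL_s}[w]_{2k_s}.$$

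Repeat until no entries remain. The sum of $L_{s'}$ over the successive sizes $s'$ is $O(L_s)=O(k)$. Hence

$$\|w\|_1\lesssim[w]_{2k_s}\quad\text{whenever $w$ has at most $s$ nonzero entries.} \tag{14}$$

*Step 3: all vectors.* Fix $\theta$ so small that $s=\lceil\theta n\rceil$ satisfies $k+2k_s\le bk$. By (13) for the whole sample, there is a subspace $W\subset\mathbb R^n$ of codimension less than $s$ on which $\|v\|_2\lesssim[v]_k$.

Given $w$, let $S$ index its $s$ entries of largest modulus, and put $\tau=\min_S|w_i|$. By (14) and duality, there are $q_i\in\Pi_{2k_s}$ with $\|q_i\|_\infty\lesssim1$ and $q_i(x_j)=\delta_{ij}$ for $i,j\in S$. Counting dimensions, some combination $q=\sum_{i\in S}c_iq_i$ with $\max|c_i|=1$ has $v=(w_jq(x_j))_j\in W$. Therefore
$$\tau\le\|v\|_2\lesssim[v]_k\lesssim[w]_{bk}.$$

The entries outside $S$ contribute at most $n\tau$ to $\|w\|_1$. By (14), those inside contribute $\lesssim[w]_{bk}+n\tau$. ∎

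## Appendix B: Points of Small Leverage

**Lemma 2.** *For all fixed $\epsilon,\tau\in(0,1)$, the probability that $M_{11}(\lambda_\epsilon)\le2\tau$ is bounded away from zero for large $n$.*

*Proof.* Let $F=F_{1-\epsilon/2}$, whose dimension $N$ is at most $(1-\epsilon/3)n$ for large $n$. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the value vectors of $F$.

Split $K=K'+K''$ according to $\mathcal H=F\oplus F^\perp$. By (3), $\|K''\|=o(\lambda_\epsilon)$. Since $K'(K'+\lambda_\epsilon I)^{-1}\preceq Q$, the resolvent identity gives $M_{11}(\lambda_\epsilon)\le Q_{11}+o(1)$. It suffices to bound $\Pr(Q_{11}\le\tau)$ from below. We do so by finding small clusters of points that share their leverage.

Let $m=\lceil2/\tau\rceil$. Take a basis of $F$ that is orthonormal for the sum over $x_{m+1},\dots,x_n$, and let $\psi(x)\in\mathbb R^N$ be its vector of values.

For a new point $x$, the ratio $\|\psi(x)\|^2/(1+\|\psi(x)\|^2)$ is its leverage in a sample of size $n-m+1$. By exchangeability its mean is $N/(n-m+1)\le1-\epsilon/4$. Hence
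$$\mathbb E\,\mu\{\|\psi\|^2\le8/\epsilon\}\ge\epsilon/8 .$$

Put $\hat\psi=\psi/\|\psi\|$, which is defined everywhere because $\gamma\in F$. Along any line, $\hat\psi$ meets almost every hyperplane through the origin at most $k$ times. By Crofton's formula the resulting spherical curve has length at most $\pi k$. Thus $\int_\Omega\|\partial_j\hat\psi\|\,dx\le Ck$ for each coordinate $j$.

Divide $\Omega$ into equal cubic cells of side between $\rho/k$ and $2\rho/k$. Let $\bar\psi$ be the average of $\hat\psi$ on each cell. The $L^1$ Poincaré inequality gives $\int\|\hat\psi-\bar\psi\|\,d\mu\le C\rho$. For a small fixed $\rho$, the set
$$A=\{\|\psi\|^2\le8/\epsilon,\ \ \|\hat\psi-\bar\psi\|^2\le\epsilon/(8m)\}$$
therefore has $\mathbb E\,\mu(A)\ge\epsilon/16$.

There are $O(n)$ cells. By Jensen's inequality, $x_1,\dots,x_m$ lie in $A$ and in a common cell with probability at least $cn^{1-m}$. On this event, each of $\psi(x_1),\dots,\psi(x_m)$ has squared distance at most $1/m$ from one line through the origin. If $G$ is their Gram matrix, its eigenvalues other than the largest sum to at most $1$. Hence
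$$\sum_{i\le m}Q_{ii}=\operatorname{tr}\,G(I+G)^{-1}\le2,$$
and some $i\le m$ has $Q_{ii}\le\tau$.

By symmetry, with probability at least $cn^{1-m}$ we have $Q_{11}\le\tau$ and $x_2,\dots,x_m$ lie in the cell of $x_1$. Let $\nu$ count the other sample points in that cell. Summing over all choices of $m-1$ other indices gives
$$\mathbb E\big[\mathbf 1\{Q_{11}\le\tau\}\,\nu^{m-1}\big]\ge c .$$
Each cell has mass $O(1/n)$, so every fixed moment of $\nu$ is bounded. The Cauchy–Schwarz inequality now gives $\Pr(Q_{11}\le\tau)\ge c$. ∎
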